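\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Shrinking the Latent Inputs: A Short Proof of Posterior Mode Bias\\
for Bayesian Neural Networks with Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian Neural Network with Latent Variables (BNN+LV) explains its outputs
through shared weights and one unobserved input per observation. Yacoby, Pan and
Doshi-Velez showed that, with probability tending to one, the joint posterior of
this model ranks some other weights and latent inputs above the ground truth. We
give a shorter proof, which multiplies the latent inputs by a constant less than
one wherever this does not worsen the fit. For a positive weight prior, the proof
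is one identity together with the divergence of a sum of squared Gaussians. One
more observation covers every bounded prior. The conclusion holds almost surely
and needs no moment assumption on the observed inputs.
\end{abstract}

\section{Introduction}

A regression model used for decisions should distinguish what it has not yet
learned from what is inherently random. BNN+LVs \citep{wright,depeweg} represent
the first by a distribution over network weights $W$, and the second by output
noise $\epsilon_n$ and latent inputs $z_n$:
\[
y_n=f(x_n,z_n;W)+\epsilon_n,\qquad n=1,\dots,N.
\]
Inference usually targets the joint posterior of $W$ and $Z=(z_1,\dots,z_N)$.
The main theorem of \citet[Theorem~2]{yacoby} says that for large $N$ this
posterior prefers an alternative pair $(\widehat W,\widehat Z)$ to the one that
generated the data, whichever bounded prior is placed on the weights.

Their proof mixes $x_n$ into $\widehat z_n$. It must then expand the change in
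log prior, compute its mean from the moments of $x_n$, tune scale factors to make
the mean positive, and control fluctuations by Cantelli's inequality. In this
work, we choose an alternative for which \emph{no observation contributes a
loss}, and all four steps become unnecessary. Our contributions are:

\paragraph{A. (Short Proof) We prove the theorem by shrinking the latent inputs.}
Halve every $z_n$ and double the weights that multiply it. The fit is unchanged,
the log prior of the weights changes by a constant, and the log prior of $Z$
rises by $\frac{3}{8\sigma_z^2}\sum_n\|z_n\|^2$, which tends to infinity. For
positive priors this is the whole proof. If the prior forbids the doubled weights,
we keep $W$ and halve only those $z_n$ for which the fit does not get worse.

\paragraph{B. (Inconsistency) We show that the same rescaling constrains the mode itself.}
That the ground truth is not a mode does not prevent the weights at the mode from
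converging to $W$. Proposition~\ref{prop:mode} rules this out under continuity
and positivity assumptions, provided that the network uses its latent input. This
is a supplement and plays no part in contribution A.

\section{Related Work}

\paragraph{Non-identifiability in BNN+LV.}
The closest work is \citet{yacoby}, which contains the only earlier proof of the
theorem that we know. Their Section~4.2 describes the likelihood-preserving
substitutions $\widehat z=Tz-TSx-U$, and their proof uses $S=I$. Our rescaling is
the member $S=0$, $U=0$, $T=CI$ of their family. We verify it directly and use
none of their results.

\paragraph{Scale degeneracy in latent variable models.}
Trading the size of latent variables against the size of weights is an old idea.
\citet{olshausen} observed in sparse coding that maximizing over the coefficients
rewards ever larger basis functions and ever smaller coefficients.
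\citet[Section~3.2]{sen} identify the same symmetry in neural latent factor models
and remove it with a norm constraint. Applying a rescaling at an optimum, as we do
for Proposition~\ref{prop:mode}, is the usual way to derive norm balance under
weight decay \citep[e.g.][]{jacot}. What we add is the use of this symmetry to
shorten the proof, a selective version that works for all priors, and the
consequence for the weights at the mode.

\paragraph{Incidental parameters.}
Joint maximization can fail when every observation brings a new unknown
\citep{neyman}. The results here are instances of this phenomenon: the posterior
has $N$ prior factors for the latent inputs and only one for the weights.

\section{Background and Notation}\label{sec:background}

\paragraph{The model.}
Fix ground-truth weights $W$ and variances $\sigma_z^2,\sigma_\epsilon^2>0$. The
variables
\[
x_n\sim p_x,\qquad z_n\sim\mathcal N(0,\sigma_z^2I),\qquad
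\epsilon_n\sim\mathcal N(0,\sigma_\epsilon^2),\qquad n=1,2,\dots,
\]
are mutually independent, with $x_n,z_n\in\mathbb R^D$, and
$y_n=f(x_n,z_n;W)+\epsilon_n$. A \emph{bounded prior} is a bounded probability
density $p_W$ on the weights. It may vanish in places.

\paragraph{The joint posterior.}
At candidate weights $V$ and latent inputs $U=(u_1,\dots,u_N)$, the posterior
density is proportional to
\[
\pi_N(V,U)=p_W(V)\exp\Big(-\sum_{n=1}^N h(x_n,y_n,u_n;V)\Big),\qquad
h(x,y,u;V)=\frac{(y-f(x,u;V))^2}{2\sigma_\epsilon^2}+\frac{\|u\|^2}{2\sigma_z^2}.
\]
We say that $(\widehat W,\widehat Z)$ \emph{eventually beats the ground truth} if,
almost surely, $\pi_N(\widehat W,\widehat Z)>\pi_N(W,Z)$ for all large $N$. This
implies the conclusion of \citet{yacoby}, namely
$\Pr[\pi_N(\widehat W,\widehat Z)>\pi_N(W,Z)]\to1$.

If $p_W(W)=0$, any pair with $p_W(\widehat W)>0$ wins for every $N$. The proofs
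therefore assume $p_W(W)>0$, and write
$\Delta_N=\log\big(\pi_N(\widehat W,\widehat Z)/\pi_N(W,Z)\big)$. The only limit
theorem we use is the strong law of large numbers: averages of i.i.d.\ integrable
variables converge almost surely to their mean.

\section{Asymptotic Bias of the Posterior Mode by Shrinkage}

We treat a single node first and a full hidden layer second, with the theorem
numbering of \citet{yacoby}. The second result is the main one, and its proof does
not depend on the first.

\subsection{Asymptotic Bias for a 1-Node BNN+LV}

\paragraph{Non-Identifiability.}
Let $D=1$ and $f(x,z;W)=\max\{W(x+z),\alpha W(x+z)\}$, where $0<\alpha<1$. For
$C\neq0$, the substitution
\begin{equation}\label{eq:node}
\widehat W=W/C,\qquad \widehat z_n=Cz_n-(1-C)x_n
\end{equation}
preserves $W(x_n+z_n)$, and hence the likelihood.

\begin{theorem}[Asymptotic Bias, 1-Node BNN+LV]\label{thm:node}
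Let $W\in\mathbb R$, let $p_W$ be a bounded prior, and suppose that
$m=\E[x_1^2]$ satisfies $\sigma_z^2<m<\infty$. Put
$\mathcal C=(m-\sigma_z^2)/(m+\sigma_z^2)$. For each $C\in(\mathcal C,1)$ with
$p_W(W/C)>0$, the pair \eqref{eq:node} eventually beats the ground truth.
\end{theorem}

Appendix~\ref{app:node} gives the proof. The pair and the threshold are those of
\citet{yacoby}. The condition $p_W(W/C)>0$ is tacit in their argument and cannot
be dropped: if $W=1$ and the prior is uniform on $[0,1]$, every pair
\eqref{eq:node} with $0<C<1$ has posterior density zero. The main theorem needs no
such condition.

\subsection{Asymptotic Bias for a 1-Layer BNN+LV}

\paragraph{Non-Identifiability.}
Now let
\[
f(x,z;W)=g\big(W^xx+W^zz+b^{\mathrm{hidden}}\big)^\top W^{\mathrm{out}}
+b^{\mathrm{out}},
\]
with any measurable activation $g$. For weights $V$ and $C>0$, let $V^{(C)}$ be
$V$ with the block $V^z$ replaced by $V^z/C$. Since $(V^z/C)(Cu)=V^zu$, we have
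$f(x,Cu;V^{(C)})=f(x,u;V)$. So whenever the prior is positive at $V$ and
$V^{(C)}$,
\begin{equation}\label{eq:key}
\log\frac{\pi_N(V^{(C)},CU)}{\pi_N(V,U)}
=\log\frac{p_W(V^{(C)})}{p_W(V)}
+\frac{1-C^2}{2\sigma_z^2}\sum_{n=1}^N\|u_n\|^2 .
\end{equation}
At $(V,U)=(W,Z)$ and with $C<1$, the first term is constant and the second tends
to infinity.

\begin{theorem}[Asymptotic Bias, 1-Layer BNN+LV]\label{thm:layer}
For any weights $W$, any bounded prior $p_W$ and any input distribution $p_x$,
some pair $(\widehat W,\widehat Z)$ with non-random $\widehat W$ eventually beats
the ground truth. Moreover, $(W^{(C)},CZ)$ is such a pair for every $C\in(0,1)$
with $p_W(W^{(C)})>0$.
\end{theorem}

Appendix~\ref{app:layer} gives the proof, which also shows that the margin
$\Delta_N$ grows at least linearly in $N$. Only the first layer is altered, so the
proof applies unchanged to deeper networks.

\paragraph{The alternative weights differ from the ground truth.}
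The pair $(W^{(C)},CZ)$ has exactly the likelihood of the ground truth, and
$W^{(C)}\ne W$ unless $W^z=0$. It is available for every $C\in(0,1)$ under a
Gaussian prior, and for $C$ close to $1$ whenever the prior is positive near $W$.
We need to keep $\widehat W=W$ only if the prior vanishes at all of these
rescalings.

\paragraph{The alternative latent inputs may also memorize the data.}
\citet{yacoby} interpret their alternative as memorizing $x_n$.
Theorem~\ref{thm:layer} shows that the bias is present without memorization, but
their example is easily recovered. Replace $W^x$ by $W^x+W^z$, $W^z$ by $W^z/C$
and $z_n$ by $\widehat z_n=C(z_n-x_n)$. The likelihood is unchanged. If
$\E\|x_1\|^2<\infty$, then $\E\|\widehat z_1\|^2<\E\|z_1\|^2$ for small $C>0$.
By the strong law $\sum_{n\le N}(\|z_n\|^2-\|\widehat z_n\|^2)\to\infty$, so this
pair eventually beats the ground truth whenever its weights have positive prior
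density.

\subsection{The Weights at the Joint Posterior Mode Are Inconsistent}

Equation~\eqref{eq:key} can also be applied at a mode. Say that weights $V_0$
\emph{use the latent input} if $f(x_0,u_0;V_0)\ne f(x_0,0;V_0)$ for some $u_0$ and
some $x_0$ in the support of $p_x$.

\begin{proposition}[Inconsistency of the Weights, 1-Layer BNN+LV]\label{prop:mode}
Let $g$ be continuous, let $p_W$ be continuous and positive, and let $V_0$ use the
latent input. There is an $r>0$ such that, almost surely, for all large $N$, every
global maximizer $(V,U)$ of $\pi_N$ satisfies $\|V-V_0\|\ge r$.
\end{proposition}

Appendix~\ref{app:mode} gives the proof. Thus, if $W$ uses the latent input, the
weights at the mode converge neither to $W$ nor to any other given weights that
represent the same function.

\section{Discussion}

\paragraph{Non-negative contributions make the proof short.}
In the original argument, an observation may favor either pair, so gains must be
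weighed against losses. Here each contribution is non-negative by construction. We
need to know only that it is sometimes positive, and no mean or variance is
computed.

\paragraph{The shorter proof covers all of the stated hypotheses.}
As written, the proof of \citet{yacoby} uses two conditions beyond a bounded prior
density and finite second moments. Discarding the weight prior in the limit
requires it to be positive at their alternative weights, and the variance in
Cantelli's inequality is finite only if $x_1$ has a finite fourth moment.
Theorem~\ref{thm:layer} requires neither.

\paragraph{Limitations.}
Like the original theorem, these results compare values of a joint density. They
do not locate the posterior mass, and they leave open the consistency of the
marginal posterior of the weights and of variational approximations.

\section{Conclusion}

The BNN+LV joint posterior rewards smaller latent inputs once per observation, and
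charges for the compensating weights only once. This imbalance, applied selectively
when the prior restricts the weights, proves the asymptotic bias theorem for every
bounded prior and every input distribution.

\appendix

\section{Proofs of Asymptotic Bias}

\subsection{The 1-Node BNN+LV}\label{app:node}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
The likelihoods cancel, and $\E[\widehat z_1^{\,2}]=C^2\sigma_z^2+(1-C)^2m$ by
independence. By the strong law, almost surely,
\[
\frac{\Delta_N}{N}
=\frac1N\log\frac{p_W(W/C)}{p_W(W)}
+\frac1N\sum_{n=1}^N\frac{z_n^2-\widehat z_n^{\,2}}{2\sigma_z^2}
\;\longrightarrow\;
\frac{(1-C)(C-\mathcal C)(m+\sigma_z^2)}{2\sigma_z^2}>0.\qedhere
\]
\end{proof}

\subsection{The 1-Layer BNN+LV}\label{app:layer}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Fix any $C\in(0,1)$. Let $\widehat W=W^{(C)}$ if $p_W(W^{(C)})>0$, and let
$\widehat W=W$ otherwise. Call $n$ \emph{good} if
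\[
|y_n-f(x_n,Cz_n;\widehat W)|\le|\epsilon_n| .
\]
In the first case every $n$ is good. In either case the condition reads
$|\epsilon_n+\delta_n|\le|\epsilon_n|$, where $\delta_n$ depends only on
$(x_n,z_n)$. It holds on a half-line of values of the Gaussian $\epsilon_n$, so it
has positive probability given $(x_n,z_n)$.

Set $\widehat z_n=Cz_n$ for good $n$, and $\widehat z_n=z_n$ for the rest, which
occur only if $\widehat W=W$. No squared residual increases, so
\[
\Delta_N\;\ge\;\log\frac{p_W(\widehat W)}{p_W(W)}
+\frac{1-C^2}{2\sigma_z^2}\sum_{n=1}^N\mathbf 1\{n\text{ is good}\}\,\|z_n\|^2 .
\]
The summands are i.i.d.\ with finite positive mean, so the right side tends to
infinity almost surely.
\end{proof}

\subsection{The Weights at the Mode}\label{app:mode}

\begin{proof}[Proof of Proposition~\ref{prop:mode}]
At a maximizer $(V,U)$, the left side of \eqref{eq:key} is at most zero. Take
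$C=1/2$. The first term on the right is continuous in $V$, so there is a constant
$K$, independent of $N$ and of the data, such that every maximizer with
$\|V-V_0\|\le1$ satisfies
\begin{equation}\label{eq:budget}
\sum_{n=1}^N\|u_n\|^2\le K .
\end{equation}

Take $x_0,u_0$ as in the definition of using the latent input. The difference
$h(x_0,y,0;V_0)-h(x_0,y,u_0;V_0)$ is a non-constant affine function of $y$, so it
is positive at some $y_0$. By continuity, there is an $r\in(0,1)$ such that
\[
h(x,y,u;V)>h(x,y,u_0;V)
\quad\text{whenever}\quad
\|x-x_0\|,\ |y-y_0|,\ \|u\|,\ \|V-V_0\|<r .
\]
Let $M_N$ count the $n\le N$ with $\|x_n-x_0\|<r$ and $|y_n-y_0|<r$. This event
has positive probability, because $x_0$ is in the support of $p_x$ and
$\epsilon_n$ is Gaussian. Hence $M_N\to\infty$ almost surely.

Suppose that a maximizer has $\|V-V_0\|<r$. Each $u_n$ minimizes
$h(x_n,y_n,\cdot\,;V)$, so $\|u_n\|\ge r$ for every counted $n$. Then
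\eqref{eq:budget} gives $M_Nr^2\le K$, which almost surely fails for all large $N$.
\end{proof}

\end{document}
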